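# The cost of locality in natural-gradient learning for spiking neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural-gradient plasticity reaches the Cramér–Rao bound, but it requires every synapse to know the summed input to the neuron. We ask how much is lost if a synapse sees only its own input, the membrane potential and the teacher spikes. We consider a sigmoidal stochastic neuron with $n$ independent Gaussian inputs, drawn afresh in each time bin, and a realizable teacher with balanced weights. After $t$ bins, the natural gradient leaves an asymptotic squared Fisher error of $n/t$. Among memoryless local rules with step size $1/t$, the best constant is $n+\sqrt q+O(1)$, where $q\asymp n$ is the total input rate in natural units. It is attained by a rule whose heterosynaptic depression cancels a fraction of about $1-q^{-1/2}$ of the mean input. Complete cancellation, like any purely homosynaptic rule of this class, incurs an excess of order $n$ or more. Unlimited synaptic memory does not close the gap. For large $n$, the cumulative error up to time $T$, averaged over a smooth prior on balanced teachers, is asymptotically at least $(n+c\sqrt n)\log T$. This order is attained for sufficiently concentrated priors.

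## 1 Introduction

A normative plasticity rule is useful only if a synapse can evaluate it. Rules are therefore often derived from an optimality principle and then simplified until only local quantities remain. What the second step costs is usually assessed by simulation.

The natural-gradient rule of Kreutzer, Senn and Petrovici (2020) is a case in point. It combines a homosynaptic term with a uniform and a weight-proportional heterosynaptic term. The uniform term depends on the unweighted sum of all inputs, and to make the rule local they replace this sum by a constant $c_{\rm u}$ times its mean. The law of large numbers suggests $c_{\rm u}=1$, yet they report much better learning with $c_{\rm u}=0.95$. Why should a five percent correction matter? And could a different local rule recover the efficiency of the natural gradient (Amari, 1998) altogether?

Earlier work addresses parts of these questions. Subtracting the mean input is the basis of the covariance rule (Sejnowski, 1977), which is optimal for linear associative memories (Dayan and Willshaw, 1991). It also removes the outlying eigenvalue that slows gradient descent (LeCun et al., 1991). Bayesian synapse models obtain local rules by approximate inference (Aitchison et al., 2021; Bicknell and Latham, 2025). Closest to our question, Jegminat et al. (2022) found numerically that a diagonal synaptic filter performs slightly worse than the full one. Locality itself has been formalized by Baldi and Sadowski (2016) and Bredenberg et al. (2023). To our knowledge, no lower bound separates all local rules from the Cramér–Rao limit in this setting.

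Here we prove such bounds for the Gaussian input model on which the formula of Kreutzer et al. rests, with independent time bins and balanced, realizable teachers. For memoryless rules with step size $1/t$, we determine the optimal error constant up to a bounded additive term. Their three components suffice to reach it, provided that $c_{\rm u}$ lies slightly below one. For synapses with arbitrary memory, we determine the order of the unavoidable excess.

## 2 Results

### 2.1 The natural gradient is not local

In each time bin the neuron receives an independent input $x\sim\mathcal N(\mu,I_n)$ and has potential $V=w\cdot x$. Inputs are scaled to unit variance, which makes $q=|\mu|^2$ the total rate of Kreutzer et al. (Sec. 4.1). The teacher emits a spike, $y=1$, with probability $p(w^*\!\cdot x)$, where
$$p(V)=p_{\max}F(\beta(V-\theta)),\qquad 0<p_{\max}<1,\quad\beta>0,$$
and $F$ is the logistic or the standard normal distribution function. The postsynaptic error, the score and the Fisher information are
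$$\xi(y,V)=\frac{(y-p(V))\,p'(V)}{p(V)(1-p(V))},\qquad s=\xi x,\qquad G=\mathbb E[ss^T].$$
We measure the error by $|w-w^*|_G^2=(w-w^*)^TG(w^*)(w-w^*)$. To leading order, this is twice the Kullback–Leibler divergence.

Let $\mu_V,\sigma_V^2$ be the mean and variance of $V$. We call a teacher *balanced* if, for a fixed constant $B$,
$$|\mu_i|<B,\quad q>n/B,\quad |w_i^*|<B/\sqrt n,\quad \sigma_V>1/B,\quad|\mu_V|<B. \tag{1}$$
Thus no synapse dominates, and the voltage stays in its operating range. The positive constants $c,C,n_0$ and the terms $O(1)$ depend only on $B$ and $p$.

Put $\gamma=1/\mathbb E[\xi^2]$. Let $\tilde\mu_V,\tilde\sigma_V^2$ be the mean and variance of $V$ after reweighting by $\gamma\xi^2$, and set
$$\tilde q=q-\mu_V^2/\sigma_V^2+\tilde\mu_V^2/\tilde\sigma_V^2 .$$
For balanced teachers, $\tilde q=q+O(1)$. Consider the three-component update
$$U_i=\gamma\,\xi\left[x_i-c_{\rm u}\mu_i+\left(\frac{V-c_{\rm u}\tilde\mu_V}{\tilde\sigma_V^2}-\frac{V-c_{\rm u}\mu_V}{\sigma_V^2}\right)w_i\right]. \tag{2}$$
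In physical units the second term is the same at every synapse. The natural gradient $G^{-1}s$ is exactly Eqn. 2 with $c_{\rm u}$ replaced by
$$\hat c=\frac{\mu\cdot x+(\tilde\mu_V/\tilde\sigma_V^2-\mu_V/\sigma_V^2)\,V}{1+\tilde q}. \tag{3}$$
All of its non-locality lies in the total input $\mu\cdot x$.

### 2.2 Heterosynaptic depression should stop short of balance

A *memoryless local rule* has the form
$$w_t=w_{t-1}+t^{-1}U(x_t,y_t;w_{t-1}),\qquad U_i=U_i(x_i,V,y;w).$$
The $U_i$ are arbitrary square-integrable functions with mean zero whenever the student equals the teacher. They may differ between synapses and depend on the entire weight vector. Only the current inputs of the other synapses are hidden.

At $w=w^*$, put $J=\mathbb E[Us^T]$ and $\Omega=\mathbb E[UU^T]$. If all eigenvalues of $J$ have real part above $1/2$, define $P$ and the *error constant* $L$ by
$$JP+PJ^T-P=\Omega,\qquad L=\operatorname{tr}(GP). \tag{4}$$
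Otherwise put $L=\infty$. Under the usual regularity conditions, $P$ is the limiting covariance of $\sqrt t\,(w_t-w^*)$ (Fabian, 1968), so the error decays as $L/t$. The natural gradient has $L=n$.

**Theorem 1.** *Let $w^*\neq0$, let $c_{\rm u}$ be constant, and put $a=1-c_{\rm u}$. If $1+2a\tilde q>0$, Eqn. 2 has*
$$L=n-1+\frac{(1+\tilde q)(1+a^2\tilde q)}{1+2a\tilde q}, \tag{5}$$
*and otherwise $L=\infty$. The minimum is attained at*
$$a^*=\frac{2}{1+\sqrt{1+4\tilde q}},\qquad L=n+\sqrt{\tilde q+\tfrac14}-\tfrac32+a^*. \tag{6}$$

The choice $c_{\rm u}=1$ gives $L=n+\tilde q$. For large $\tilde q$, this excess is about twice that obtained with no uniform depression at all. The optimum lies roughly $q^{-1/2}$ lower and reduces the excess to about $\sqrt q$.

The main simulation of Kreutzer et al. has $n=100$ and $q=26\,\mathrm{ms}\times3000\,\mathrm{Hz}=78$. Taking $\tilde q=q$ gives:

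| $c_{\rm u}$ | $0$ | $0.893$ (optimal) | $0.95$ | $1$ | $\hat c$ (non-local) |
|---|---|---|---|---|---|
| $L$ | $138.8$ | $107.5$ | $109.7$ | $178$ | $100$ |

They used constant learning rates and a simpler weight-proportional term, so the comparison is only indicative. It nevertheless suggests why their small correction had a large effect.

### 2.3 No memoryless local rule does appreciably better

Nonlinear updates, synapse-specific gains and arbitrary voltage dependence can improve Eqn. 6 by at most a constant.

**Theorem 2.** *Let the teacher be balanced.*

*(a) Every memoryless local rule has $L\ge n+\sqrt q-C$. Hence*
$$\inf_{\rm local}L=n+\sqrt q+O(1). \tag{7}$$

*(b) If $n\ge n_0$, every such rule that is purely homosynaptic, meaning $U_i=x_i\,h_i(V,y;w)$, has $L\ge(1+c)n$.*

The square root has a simple origin. Independent fluctuations at the synapses perturb the mean voltage with a variance proportional to $q$. The natural gradient cancels this perturbation at once, because it knows the total input. A local rule must detect it afterwards from the teacher. This is a filtering problem with process noise $q$ and unit observation noise, whose steady-state error is about $\sqrt q$ (Kalman and Bucy, 1961).

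Part (b) gives heterosynaptic plasticity a statistical function. Within this class of rules, it is necessary for $L/n\to1$, and by Theorem 1 it is sufficient.

### 2.4 Synaptic memory does not close the gap

Synapses with memory could keep traces, average their past weights, or signal to one another through $V$. To cover all such schemes, we define a *local learner* by one requirement. The weight $w_{t,i}$ is a measurable function of a shared random seed and of
$$(x_{k,i},V_k,y_k)_{k\le t},\qquad V_k=w_{k-1}\cdot x_k .$$
The learner may know $\mu$, $p$ and the prior on teachers. In contrast to Sec. 2.2, a synapse is not told the other weights.

Let $\pi$ be a $C^1$ probability density with compact support in the set of balanced teachers and with $\int|\nabla\pi|^2/\pi<\infty$. The cumulative error is
$$\mathrm{Reg}_T=\sum_{t=1}^T\int\mathbb E\,|w_t-w^*|_G^2\;\pi(w^*)\,dw^* .$$

**Theorem 3.** *For $n\ge n_0$, every local learner satisfies*
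$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge n+c\sqrt n. \tag{8}$$
*Conversely, every balanced teacher has a neighborhood such that, for all $\pi$ supported in it, some local learner has limit at most $n+\sqrt q+C$. For the same priors, the natural gradient with suitably clipped weights has limit $n$.*

The proof considers windows of about $t/\sqrt n$ bins. To stay nearly efficient, the synapses must incorporate the evidence that arrives in each window. But the window is too short for them to coordinate these changes, so their contributions to the mean voltage fail to cancel.

## 3 Discussion

For balanced teachers, locality is almost free to leading order, but it has an unavoidable cost of order $\sqrt n$. The decomposition found by Kreutzer et al. also gains a second justification. With the coefficients of Eqs. 2 and 6, it is optimal up to a constant among all memoryless local rules with step size $1/t$.

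Heterosynaptic depression has been observed to approximately balance potentiation (Royer and Paré, 2003). In the optimal rule of Theorem 1 the balance is deliberately incomplete. The deficit shrinks as the inverse square root of the total input rate, which is a testable scaling.

Averaging past weights is a local operation and is known to produce efficient estimates (Polyak and Juditsky, 1992). This does not contradict Theorem 3, which concerns the weights that actually generate $V$. A neuron may store an efficient estimate, but it cannot use one throughout learning.

We have not determined the best constant in Eqn. 8. Our bounds are asymptotic in time and assume Gaussian inputs that are independent across synapses and bins. They need not hold for a synapse that can resolve every individual postsynaptic potential in the voltage trace, and thereby count the afferent spikes.

## 4 Methods

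### 4.1 Neuron model and Fisher information

In Kreutzer et al., input $i$ has mean $\epsilon_0r_i$ and variance $r_i/c_\epsilon$. Rescaling each input to unit variance, and its weight inversely, preserves both locality and the error. It gives $q=c_\epsilon\epsilon_0^2\sum_ir_i$.

We use two properties of the transfer function. First, $\xi(y,\cdot)$ is Lipschitz, and $\mathbb E[\xi^2\mid V]$ is positive, bounded and continuous. Second,
$$p(V)=p_{\max}\,\mathbb P(V+\kappa N>\theta),\qquad \mathbb E\,\kappa^{-2}<\infty, \tag{9}$$
where $N$ is standard normal and $\kappa>0$ is independent of $N$. For normal $F$, take $\kappa=1/\beta$. For logistic $F$, take $\beta\kappa/2$ to have the Kolmogorov distribution (Andrews and Mallows, 1974). Its distribution function vanishes faster than any power at zero.

At $w=w^*$, write
$$u=w/|w|,\quad \Pi=I-uu^T,\quad v=u\cdot x,\quad m=\Pi\mu,\quad \hat m=m/|m|,\quad z=\Pi(x-\mu).$$
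Then $x=z+m+vu$, and $z\sim\mathcal N(0,\Pi)$ is independent of $(v,y)$. Put $\bar v=\tilde\mu_V/\sigma_V$ and $\tau=\tilde\sigma_V/\sigma_V$. After reweighting by $\gamma\xi^2$, the input has mean and covariance
$$\nu=m+\bar vu,\qquad\tilde\Sigma=\Pi+\tau^2uu^T,$$
and $\nu^T\tilde\Sigma^{-1}\nu=|m|^2+\bar v^2/\tau^2=\tilde q$. We recover the decomposition of Kreutzer et al. in the form
$$\hat G:=\gamma G=\tilde\Sigma+\nu\nu^T,\qquad \hat G^{-1}=\tilde\Sigma^{-1}-\frac{\tilde\Sigma^{-1}\nu\nu^T\tilde\Sigma^{-1}}{1+\tilde q}. \tag{10}$$
Eqn. 2 is $U=\gamma\xi\,\tilde\Sigma^{-1}(x-c_{\rm u}\nu)$, and Eqn. 3 follows from Eqn. 10.

Under Eqn. 1, the pair $(\mu_V,\sigma_V)$ ranges over a compact set with $\sigma_V>0$. Hence $\gamma^{\pm1},\tau^{\pm1},\bar v,\nu_i,m_i$ and $\sqrt n\,u_i$ are bounded, and $|m|^2=q+O(1)$. For $n\ge n_0$, Eqn. 10 gives
$$\Pi\hat G^{-1}\Pi=\Pi-\frac{mm^T}{1+\tilde q},\qquad\nu^T\hat G^{-1}\nu\le1,\qquad\hat m^T\hat G^{-1}\hat m\le\frac C{|m|^2}. \tag{11}$$
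Since $\mu-\nu$ is a bounded multiple of $u$, every vector $f$ satisfies
$$|f|^2+(\nu\cdot f)^2+(\mu\cdot f)^2\le C|f|_G^2. \tag{12}$$

### 4.2 Error of the three-component rule (Theorem 1)

Change coordinates to $w'=\tilde\Sigma^{1/2}w$ and $x'=\tilde\Sigma^{-1/2}x$. The reweighted input now has identity covariance and a mean $\nu'$ with $|\nu'|^2=\tilde q$. Therefore
$$J=I+a\nu'\nu'^T,\qquad\Omega=\gamma(I+a^2\nu'\nu'^T),\qquad G=\gamma^{-1}(I+\nu'\nu'^T).$$
These matrices commute, so $P=(2J-I)^{-1}\Omega$. This gives Eqn. 5 and its stability condition.

For $\tilde q>0$, the derivative of Eqn. 5 has the sign of $a^2\tilde q+a-1$, whose only root in the stable range is $a^*$. At this root, $(1+a^2\tilde q)/(1+2a\tilde q)=a$, which gives Eqn. 6. For $\tilde q=0$, we have $L=n$ for all $a$. ∎

### 4.3 Lower bounds for memoryless rules (Theorem 2)

Assume $L<\infty$. Replace $\xi$ by $\sqrt\gamma\,\xi$ and $U$ by $U/\sqrt\gamma$. This leaves $L$ unchanged and makes $\mathbb E\xi^2=1$ and $G=\hat G$. By Eqn. 4,
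$$\mathbb E[(Ps-U)(Ps-U)^T]=PGP-P. \tag{13}$$
Since $\Omega\succeq JG^{-1}J^T\succ0$, we have $P\succ0$. Eqn. 13 then shows that $G^{1/2}PG^{1/2}$ has eigenvalues $1+\lambda_j$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$. The excess is
$$\mathcal E=L-n=\sum_j\lambda_j\ge0.$$
This settles (a) for $n<n_0$, so assume $n\ge n_0$.

Let $\sigma_j$ denote the $j$-th largest singular value. Eqn. 13 and the Cauchy–Schwarz inequality imply
$$\mathbb E[\psi\psi^T]\preceq I\quad\Longrightarrow\quad\sigma_j\big(G^{1/2}\,\mathbb E[(Ps-U)\psi^T]\big)\le\sqrt{\lambda_j(1+\lambda_j)}. \tag{14}$$

**Part (a).** Conditioning on $(x_i,V,y)$ is the same as conditioning on $(z_i,v,y)$. The conditional mean of $z$ is therefore $z_i/\Pi_{ii}$ times the $i$-th column of $\Pi$. Locality thus implies $\mathbb E[U\xi z^T]=D\Pi$ for some diagonal matrix $D$. Take $\psi=\xi z$, so that Eqn. 14 applies to
$$A:=\mathbb E[(Ps-U)\xi z^T]=(P-D)\Pi .$$

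We now eliminate $D$. Choose a diagonal matrix $K$ with $(\Pi K\Pi)_{ii}=\nu_i\hat m_i$ for all $i$. This linear system has the symmetric coefficient matrix $(\Pi_{ij}^2)$. It differs from the identity by at most $3\max_iu_i^2\le1/2$ in both the $\ell^\infty$ and the $\ell^2$ operator norm. Hence $K$ exists, and
$$\|K\|_{\rm op}\le C/|m|,\qquad\|K\|_{\rm F}\le C .$$
For every diagonal $D$ we have $\operatorname{tr}(K\Pi D\Pi)=\nu^TD\hat m$. In particular $\operatorname{tr}(K\Pi)=|m|$, and
$$\operatorname{tr}(K\Pi P\Pi)-\nu^TP\hat m=\operatorname{tr}(K\Pi A)-\nu^TA\hat m. \tag{15}$$

On the left, $\Pi(P-G^{-1})\Pi$ is positive semidefinite. Its trace is at most $\mathcal E$, because $\Pi\preceq G$. With Eqn. 11,
$$\operatorname{tr}(K\Pi P\Pi)\ge|m|-\|K\|_{\rm op}(1+\mathcal E),\qquad|\nu^TP\hat m|\le C(1+\lambda_1)/|m| .$$

On the right, Eqs. 11 and 14 give $|\nu^TA\hat m|\le\lambda_1+\frac12$. Since $\|\Pi G^{-1/2}\|_{\rm op}\le1$, they also give $\sigma_j(\Pi A)\le\sqrt{\lambda_j(1+\lambda_j)}$. Bound this by $\lambda_1+\frac12$ for $j=1$ and by $\lambda_j+\sqrt{\lambda_j}$ for $j\ge2$. Von Neumann's trace inequality yields
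$$|\operatorname{tr}(K\Pi A)|\le\|K\|_{\rm op}(\mathcal E+\tfrac12)+\|K\|_{\rm F}\sqrt{\mathcal E-\lambda_1}\le\|K\|_{\rm op}(\mathcal E+\tfrac12)+\mathcal E-\lambda_1+\tfrac14\|K\|_{\rm F}^2 .$$

Inserting these bounds into Eqn. 15, we obtain
$$|m|\le\mathcal E+C+C(1+\mathcal E)/|m| .$$
Either $\mathcal E>|m|$, or the last term is bounded. In both cases $\mathcal E\ge\sqrt q-C$. Together with Theorem 1, this proves Eqn. 7.

**Part (b).** Let $\omega=m+vu$ and
$$\psi_i=\xi\,\omega_i\,(1-\omega_iz_i/\Pi_{ii}).$$
Since $x_i=\omega_i+z_i$, we have $\mathbb E[x_i\psi_i\mid V,y]=0$. Every purely homosynaptic rule therefore has $\mathbb E[U\cdot\psi]=0$.

Using $\mathbb E[\xi^2\omega_i^4]\le C$, we find $\mathbb E[\psi\psi^T]\preceq G+CI\preceq CG$. Eqn. 14, applied to a constant multiple of $G^{-1/2}\psi$, gives
$$\big|\operatorname{tr}(P\,\mathbb E[s\psi^T])\big|\le C\sum_j\sqrt{\lambda_j(1+\lambda_j)}\le C\big(\mathcal E+\sqrt{n\mathcal E}\big). \tag{16}$$
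Replacing $P$ by $G^{-1}$ changes the trace by at most $C\mathcal E$, because $\|G^{-1/2}\mathbb E[s\psi^T]G^{-1/2}\|_{\rm op}\le C$.

Direct calculation gives
$$\mathbb E[s\psi^T]=(G-\Pi)-\Pi D',\qquad D'=\operatorname{diag}\big((\nu_i^2+\tau^2u_i^2)/\Pi_{ii}\big).$$
The matrix $G-\Pi$ has rank at most two and lies between $0$ and $G$, so $\operatorname{tr}(G^{-1}(G-\Pi))\le2$. By Eqn. 10, $G^{-1}\Pi$ differs from $\Pi$ by a rank-one matrix of bounded norm. Hence
$$\operatorname{tr}(G^{-1}\Pi D')\ge\operatorname{tr}(\Pi D')-C\ge q-C .$$
Eqn. 16 now implies $q-C\le C(\mathcal E+\sqrt{n\mathcal E})$. Since $q>n/B$, we conclude that $\mathcal E\ge cn$. ∎

### 4.4 Reduction of Theorem 3 to a tracking problem

For a fixed teacher, let $\xi_k^*=\xi(y_k,w^*\!\cdot x_k)$ and $s_k=\xi_k^*x_k$. Define
$$\Delta_t=w_t-w^*,\qquad\eta_t=\frac1t\sum_{k\le t}G^{-1}s_k,\qquad R_t=t\,\mathbb E|\Delta_t-\eta_t|_G^2 .$$
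Thus $R_t$ measures how well the learner tracks the efficient statistic $\eta_t$.

Put $\rho_t=t\int\mathbb E|\Delta_t|_G^2\,\pi$, which we may assume finite. Since $t\,\mathbb E|\eta_t|^2_G=n$,
$$t\,\mathbb E|\Delta_t|_G^2=R_t-n+2\,\mathbb E\Big[\Delta_t\cdot\sum_{k\le t}s_k\Big].$$
We integrate by parts in $w^*$, as in the van Trees inequality (Gill and Levit, 1995). Under the joint law of teacher and data, this gives $\mathbb E[\Delta_t\cdot(\sum_ks_k+\nabla\log\pi)]=n$. Hence, for a constant $C_\pi$ and any $\varepsilon>0$,
$$\int R_t\,\pi\le\rho_t-n+2C_\pi\sqrt{\rho_t/t}\le(1+\varepsilon)\rho_t-n+\frac{C_\pi^2}{\varepsilon t}. \tag{17}$$

**Lemma.** *There is $\alpha\in(0,1)$, depending only on $B$ and $p$, with the following property. Let $n\ge n_0$, $\delta=\alpha/\sqrt n$, $\ell=\lfloor\delta t\rfloor$ and $t'=t+\ell$. For every local learner, every balanced teacher and all sufficiently large $t$,*
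$$\Theta_t:=R_t+R_{t'}+\frac1\ell\sum_{k=t}^{t'-1}R_k\ge c\sqrt n .$$

In the sum of $\Theta_t/t$ over large $t\le T/2$, each $R_k$ has a total coefficient of at most $C/k$. The lemma therefore implies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{R_t}t\ge c\sqrt n$$
for every balanced teacher. Now divide Eqn. 17 by $t$, sum, apply Fatou's lemma and let $\varepsilon\to0$. This proves Eqn. 8.

### 4.5 Proof of the lemma

It suffices to consider those $t$ for which $\Theta_t\le n\delta=\alpha\sqrt n$. The symbols $o(1)$ and $O_n(1)$ refer to $t\to\infty$ along such times, with $n$ and $w^*$ fixed. The constants $c,C$ do not depend on $\alpha$ until it is fixed in Step 3.

For $t\le k\le t'$ we have $\mathbb E|\eta_k-\eta_t|_G^2=n(1/t-1/k)\le n\delta/t$. It follows that
$$\sum_{k=t}^{t'-1}\mathbb E|\Delta_k|_G^2\le4n\delta,\qquad\sum_{k=t}^{t'-1}\mathbb E|w_k-w_t|_G^2\le6\alpha^2. \tag{18}$$
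Also, $w_t\to w^*$ in probability. All further sums over $k$ run over $t<k\le t'$ unless indicated.

**Grouping the synapses.** Lagrange's identity gives
$$\sum_{i<j}(\mu_iu_j-\mu_ju_i)^2=|m|^2\ge cn,$$
and each term is at most $C/n$. So at least $cn^2$ pairs satisfy $|\mu_iu_j-\mu_ju_i|\ge c/\sqrt n$. A maximal matching among them contains at least $cn$ disjoint pairs. Our groups $g$ are these pairs and the remaining single synapses. A subscript $g$ restricts a vector to a group.

For a pair, let $f=w_g^*/|w_g^*|$ and let $f^\perp$ be a perpendicular unit vector in $\mathbb R^2$. By construction,
$$|w_g^*|\asymp n^{-1/2},\qquad|\nu_g\cdot f^\perp|=|\mu_g\cdot f^\perp|\ge c. \tag{19}$$

**Step 1: the groups are conditionally independent.** Use Eqn. 9 to split the teacher's noise among the synapses. With independent standard normals $N_{k,i}$ and independent copies $\kappa_k$ of $\kappa$, define
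$$S_{k,g}=w_{k-1,g}\cdot x_{k,g},\qquad S_{k,g}^*=w_g^*\cdot x_{k,g}+\frac{\kappa_k}{\sqrt n}\sum_{i\in g}N_{k,i}.$$
Then $V_k=\sum_gS_{k,g}$. We may generate $y_k$ by setting it to one exactly when $\sum_gS^*_{k,g}>\theta$ and an independent coin of bias $p_{\max}$ succeeds.

Let $\mathcal P$ contain the seed, everything up to time $t$, and all $\kappa_k,y_k,S_{k,g},S^*_{k,g}$ in the window. Given $\mathcal P$, the private data $(x_{k,g},N_{k,g})_k$ of different groups are independent. This is the rectangle property of communication protocols (see Bar-Yossef et al., 2004), and it follows by induction on $k$. At each step, every group receives fresh independent data and reveals a function of its own data and the public history, which preserves conditional independence. The spike $y_k$ depends only on revealed quantities and a fresh coin.

By locality, the variables $X_g=t'\,\nu_g\cdot\Delta_{t',g}$ are therefore independent given $\mathcal P$. Using Eqs. 11 and 12,
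$$\sum_g\mathbb E\operatorname{Var}(X_g\mid\mathcal P)\le t'^2\,\mathbb E(\nu\cdot\Delta_{t'})^2\le Ct\,(R_{t'}+1). \tag{20}$$

**Step 2: each group must follow its own evidence.** The errors $\xi_k=\xi(y_k,V_k)$ are $\mathcal P$-measurable. Put $\zeta=\gamma\sum_k\xi_k(x_k-\mu)$. Then
$$t'\Delta_{t'}-t\eta_t-\zeta=t'(\Delta_{t'}-\eta_{t'})+\sum_k\big[G^{-1}s_k-\gamma\xi_k^*(x_k-\mu)\big]+\gamma\sum_k(\xi_k^*-\xi_k)(x_k-\mu).$$
The first term has second moment at most $Ct'R_{t'}$.

The summands of the second term are independent and centered. Their second moments are bounded, because $x-\mu-z=(v-u\cdot\mu)u$ and
$$\gamma^{-1}\mathbb E|G^{-1}s-\gamma\xi^*z|^2=\operatorname{tr}\hat G^{-1}-2\operatorname{tr}(\hat G^{-1}\Pi)+n-1\le\tau^{-2}+1 .$$

In the third term, $|\xi_k^*-\xi_k|\le C|\Delta_{k-1}\cdot x_k|$. By Bessel's inequality and Eqn. 12, the mean of each summand given the past has squared norm at most $C|\Delta_{k-1}|_G^2$. By Eqn. 18, the sum of these means has second moment at most $C\ell n\delta$. The remaining martingale has second moment $O_n(1)$.

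Set $Y_g=\nu_g\cdot\zeta_g$. We have $|\nu_g|\le C$ and $n\delta^2\le1$, and $t\eta_t$ is $\mathcal P$-measurable. Combining the three estimates with Eqn. 20 gives, for large $t$,
$$\sum_g\mathbb E\operatorname{Var}(Y_g\mid\mathcal P)\le Ct\,(\Theta_t+1). \tag{21}$$

**Step 3: much of this evidence remains private.** Let $\Lambda_g=n\sum_{k=t}^{t'-1}|w_{k,g}-w_{t,g}|^2$. By Eqn. 18, at least half of the pairs have $\mathbb E\Lambda_g\le C\alpha^2$. We show that each such pair satisfies
$$\mathbb E\operatorname{Var}(Y_g\mid\mathcal P)\ge c\,\ell. \tag{22}$$

Fix the pair. Write $x_k^\parallel$ and $x_k^\perp$ for the coordinates of $x_{k,g}-\mu_g$ along $f$ and $f^\perp$. Then
$$|w_g^*|\,x_k^\parallel=S_{k,g}-w_g^*\cdot\mu_g-\Delta_{k-1,g}\cdot x_{k,g}.$$
The sum $\sum_k\xi_k\,\Delta_{k-1,g}\cdot x_{k,g}$ has $L^1$ norm $O_n(1)$. To see this, split $\xi_k=\xi_k^*+(\xi_k-\xi_k^*)$. The first part gives a martingale with variance $O_n(1)$, and the second is controlled by the Lipschitz bound and Eqn. 18. Consequently,
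$$Y_g=(\mathcal P\text{-measurable})+\gamma(\nu_g\cdot f^\perp)\,W+o_{\mathbb P}(\sqrt\ell),\qquad W=\sum_k\xi_kx_k^\perp. \tag{23}$$

Given the past and $\kappa_k$, the triple $(S_{k,g},S^*_{k,g},x_k^\perp)$ has a Gaussian law, which we denote by $\mathcal K(w_{k-1,g},\kappa_k)$. If $w,w'\in\mathbb R^2$ lie within $|w_g^*|/2$ of $w_g^*$, then
$$D_{\rm KL}\big(\mathcal K(w,\kappa)\,\|\,\mathcal K(w',\kappa)\big)\le Cn(1+\kappa^{-2})|w-w'|^2. \tag{24}$$
This follows from the chain rule:

- The coordinate $x^\perp$ is standard normal under both laws.
- Given $x^\perp$, the variable $S$ is normal with mean $w\cdot\mu_g+(w\cdot f^\perp)x^\perp$ and standard deviation $w\cdot f\asymp n^{-1/2}$. This contributes at most $Cn|w-w'|^2$.
- Given $(S,x^\perp)$, the variable $S^*$ is normal with variance $2\kappa^2/n$. Its two means differ by $|w_g^*|\,(w-w')\cdot x_g/(w'\cdot f)$, where $x_g$ is the input that yields $(S,x^\perp)$ under $w$. This contributes at most $Cn\kappa^{-2}|w-w'|^2$.

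Now consider the record consisting of $\mathcal P$, the $x_k^\perp$, and the private data of all other groups. Let $\mathbb P$ be its true law. Define a second law $\mathbb Q$ by drawing every triple of our pair from the frozen kernel $\mathcal K(w_{t,g},\kappa_k)$. All other synapses, and the teacher, respond as before.

To compare the two, let $\mathbb P'$ follow $\mathbb P$ until the running sum defining $\Lambda_g$ first exceeds $\alpha$, and use the frozen kernel from then on. Let it switch immediately if $|\Delta_{t,g}|>|w_g^*|/4$. For small $\alpha$, Eqn. 19 shows that all weights used before the switch lie within $|w_g^*|/2$ of $w_g^*$. The triple then determines $x_{k,g}$, so these weights and the switching time are functions of the record.

Markov's inequality gives $\mathrm{TV}(\mathbb P,\mathbb P')\le C\alpha+o(1)$. Eqs. 9 and 24 and the chain rule give $D_{\rm KL}(\mathbb P'\|\mathbb Q)\le C\alpha$. By Pinsker's inequality, we can fix $\alpha$ so that $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/8$ for large $t$.

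Under $\mathbb Q$, the $x_k^\perp$ influence nothing beyond their own triple. Given $\mathcal P$, they are therefore independent Gaussians with variances $\chi(w_{t,g},\kappa_k)$, where
$$\chi(w,\kappa)=\operatorname{Var}_{\mathcal K(w,\kappa)}(x^\perp\mid S,S^*)\le1 .$$
Thus $W$ is conditionally Gaussian, with the $\mathcal P$-measurable variance $\mathcal V=\sum_k\xi_k^2\,\chi(w_{t,g},\kappa_k)$.

For each $\kappa>0$, we have $\chi(w,\kappa)\to1$ as $w\to w_g^*$. Moreover, $\sum_k\mathbb E(\xi_k-\xi_k^*)^2=O_n(1)$ under $\mathbb P$. Dominated convergence and the law of large numbers give $\mathcal V/\ell\to1/\gamma$ in $\mathbb P$-probability. Hence, for a small enough constant $c$ and every $\mathcal P$-measurable $H$,
$$\mathbb P\big(|W-H|\le c\sqrt\ell\big)\le o(1)+\tfrac18+\mathbb Q\Big(|W-H|\le c\sqrt\ell,\ \mathcal V\ge\tfrac{\ell}{2\gamma}\Big)\le\tfrac12 .$$
Together with Eqs. 19 and 23, this shows that $|Y_g-\mathbb E[Y_g\mid\mathcal P]|\ge c\sqrt\ell$ with probability at least $1/3$. Eqn. 22 follows.

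**Conclusion.** Summing Eqn. 22 over at least $cn$ pairs and using Eqn. 21 gives $cn\ell\le Ct(\Theta_t+1)$. Therefore $\Theta_t\ge c\,\alpha\sqrt n-1$, which proves the lemma for $n\ge n_0$. ∎

### 4.6 Attainability in Theorem 3

Fix a balanced teacher $w^\circ$. Use Eqn. 2 with $a=a^*$ and step size $1/t$. Freeze the factor $w_i$ and the coefficients $\gamma,\mu_V,\sigma_V,\tilde\mu_V,\tilde\sigma_V,a^*$ at their values for $w^\circ$, while $V$ remains the actual potential. Start at $w^\circ$, and clip each weight to a small interval around $w_i^\circ$. This defines a local learner.

At $w^*=w^\circ$, we have $J=I+a^*(\nu+bu)\nu^T$, where $b=(\tau^{-2}-1)\bar v$ is bounded. Since $a^*\to0$ as $n$ grows, every vector $f$ satisfies
$$f^TJf\ge(1-a^*b^2/4)|f|^2\ge\tfrac78|f|^2\qquad(n\ge n_0).$$
The mean update is smooth in $(w,w^*)$ and vanishes at $w=w^*$. On a sufficiently small clipping cube, it therefore obeys $\Delta\cdot\mathbb EU\le-\frac34|\Delta|^2$.

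Clipping does not increase $|\Delta|$, and all moments of $U$ are bounded. The moments $M_{j,t}=\mathbb E|\Delta_t|^{2j}$ thus satisfy
$$M_{j,t}\le\Big(1-\frac{3j}{2t}\Big)M_{j,t-1}+O_n\big(t^{-2}M_{j-1,t-1}+t^{-2j}\big).$$
By induction on $j$, we get $M_{j,t}=O_n(t^{-j})$, uniformly for teachers in the cube.

For an interior teacher, the sixth-moment bound shows that clipping changes $\Gamma_t=\mathbb E[\Delta_t\Delta_t^T]$ by $O_n(t^{-3})$ per step. Hence
$$\Gamma_t=\Gamma_{t-1}-\frac{J\Gamma_{t-1}+\Gamma_{t-1}J^T}{t}+\frac{\Omega}{t^2}+O_n(t^{-5/2}),$$
and $t\Gamma_t$ converges to the solution $P$ of Eqn. 4.

The resulting $L$ is continuous in $w^*$ and is given by Eqn. 6 at $w^\circ$. It is therefore at most $n+\sqrt q+C$ in a neighborhood of $w^\circ$, and dominated convergence gives the bound on $\mathrm{Reg}_T$. The same argument applies to the clipped natural gradient, for which $J=I$ and $L=n$. ∎
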